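# Policy Evaluation with Latent Confounders and No Latent Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Logged decisions usually depend both on recorded measurements and on the latent state that they measure. Bennett and Kallus (2019) evaluate policies in this setting using an oracle for the posterior of the latent state, and ask what can be done without one. We determine the minimax rate when there are many proxies. Suppose that a scalar confounder has $q$ conditionally independent binary proxies with unknown response curves, and that the outcome has $L$ levels whose probabilities are $\alpha$-smooth and nondegenerate. The logging policy may be any measurable function of the confounder and all the proxies, provided that it responds to one designated proxy. The minimax error is then of order $n^{-1/2}+q^{-\min(\alpha,L)/2}$ without the oracle and $n^{-1/2}+q^{-\alpha/2}$ with it. Weights that ignore the outcomes cannot improve on $q^{-1/2}$ without the oracle. Our estimator instead uses signed weights that cancel the outcome distribution of the other treatment arm. We also find the sharp order of the identified set in every latent dimension.

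## 1 Introduction

A physician who chooses a treatment sees the patient's test results and also sees the patient. An analyst who later evaluates a new policy sees only the test results. These are proxies for a latent confounder, and any of them may have influenced the decision.

This is the causal graph of Bennett and Kallus (2019). They motivate it by settings with very many proxies, and construct balancing weights from an oracle for the law of the confounder given proxies and treatment. Working without such a model is one of their two closing questions. The difficulty goes beyond estimation: every law of proxies and treatment is compatible with a decision maker who ignores the confounder, so these variables cannot identify the oracle. Proximal causal inference avoids latent models, but requires a proxy known to have no influence on treatment. This graph provides none.

We show that the influence of proxies on treatment can take the place of the oracle. The noise in a proxy that moves treatment is an instrument, and the outcomes in one arm are a measurement of that arm's latent composition. Together they let us balance the confounder to high order. The attainable order is limited by the *number of values that the outcome takes*. For a scalar confounder with $q$ proxies, the results are as follows.

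| Setting | Order of the minimax error |
|---|---|
| Latent model given by an oracle | $n^{-1/2}+q^{-\alpha/2}$ |
| No latent model | $n^{-1/2}+q^{-\min(\alpha,L)/2}$ |
| No latent model, weights ignore outcomes | at least $q^{-1/2}$ |
| No latent model, proxies may or may not move treatment | at least $q^{-1/2}$ |

Root-$n$ evaluation is therefore possible exactly when $q\gtrsim n^{1/\min(\alpha,L)}$, whereas outcome-free weighting needs $q\gtrsim n$. When $L\ge\alpha$, the oracle does not improve the rate at all. We assume no smoothness of the logging policy, no completeness condition and no exact bridge function.

## 2 Problem

### 2.1 Setting and Assumptions

Each unit has a latent confounder $Z\in\mathbb R^p$, proxies $X$, a treatment $T\in\{0,1\}$ and potential outcomes $Y(0),Y(1)\in[0,1]$. We observe iid copies of $(X,T,Y)$, where $Y=Y(T)$. The logging policy is $e(x,z)=P(T=1\mid X=x,Z=z)$. A target policy chooses treatment $t$ with known probability $\pi_t(X)$, and its value is
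$$\tau^\pi=\mathbb E[\pi_0(X)Y(0)+\pi_1(X)Y(1)].$$

Fix an integer $\alpha\ge1$, a constant $K\ge2$ and a noise level $\sigma\in(0,1]$. Let $d_k=\binom{p+k-1}{p}$ be the number of monomials of degree less than $k$. For a matrix $A$, write $\underline s(A)=\min_{|x|=1}|A^\top x|$.

**Definition 1 (Regularity).** A function $F$ on the support of $Z$ is *smooth* if its partial derivatives up to order $\alpha$ are continuous and bounded by $K$. For $k\le\alpha$, a vector-valued $F$ is *$k$-regular* if it is smooth and $\underline s(J_F(z))\ge1/K$ for all $z$. Here $J_F(z)$ has the $d_k$ rows $\partial^\beta F(z)^\top/\beta!$, $|\beta|<k$.

**Assumption 1 (Latent confounder).** For each $t$, $Y(t)$ is independent of $(X,T)$ given $Z$.

**Assumption 2 (Proxies).** $Z$ has a density with values in $[1/K,K]$ on its support, an unknown compact convex set $\mathcal Z\subseteq[0,1]^p$. There are known functions $S\in[0,1]^p$, $V\in[0,1]$ and $R\in[0,1]^D$ of $X$ such that:

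1. $\mathbb E[|S-Z|^{\alpha+p+2}\mid Z]\le(K\sigma)^{\alpha+p+2}$;
2. $v(z)=\mathbb E[V\mid Z=z]$ is $K$-Lipschitz;
3. $R$ is independent of $(S,V)$ given $Z$, and $\gamma(z)=\mathbb E[R\mid Z=z]$ is $\alpha$-regular.

**Assumption 3 (Relevance).** $\operatorname{Cov}(V,T\mid Z)\ge1/K$.

This is the only restriction on the logging policy. It says that, among units in the same latent state, those with a higher reading of $V$ are treated more often. All of $S$, $V$ and $R$ may affect treatment.

**Assumption 4 (Outcomes, order $k\le\alpha$).** The functions $\mu_t(z)=\mathbb E[Y(t)\mid Z=z]$ are smooth. There is a known function $\Phi\in[0,1]^L$ of $(X,T,Y)$ such that $\mathbb E[\Phi\mid X,T]=\mathbb E[a_T(Z)\mid X,T]$ for some unknown $k$-regular $a_0,a_1$.

Usually $\Phi=\phi(Y)$ and $a_t(z)=\mathbb E[\phi(Y(t))\mid Z=z]$. For an outcome with $L$ levels we take $\phi$ to be their indicators. Regularity requires $d_k\le L$, so the largest possible order is $\min(\alpha,\kappa)$, where
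$$\kappa=\max\{k:d_k\le L\}.$$
For $p=1$ we have $\kappa=L$. In that case, 2-regularity of a binary outcome says that $\mu_t'$ stays away from zero. More generally, order $\min(\alpha,L)$ holds, for some $K$, in any one-parameter exponential family on $L$ levels whose natural parameter is a smooth function of $z$ with nonvanishing derivative. Indeed, $J_{a_t}$ is then a Vandermonde matrix up to invertible factors.

Our leading example has many proxies with unknown laws.

**Definition 2 (Item response model).** $Z\in[0,1]$ has a density in $[1/K,K]$. The proxies $X_1,\dots,X_q$, $q\ge2\alpha$, are binary and independent given $Z$. The unknown curves $r_j(z)=P(X_j=1\mid Z=z)$ take values in $[1/K,1-1/K]$, satisfy $r_j'\ge1/K$, and have continuous derivatives up to order $\max(\alpha,2)$ bounded by $K$.

### 2.2 The Policy Evaluation Task

Fix outcome levels $y_1<\dots<y_L$ with $L\ge2$. Let $\mathcal P$ be the set of models satisfying Assumptions 1–4 with indicator features and $k=\min(\alpha,\kappa)$. We study
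$$\mathcal R_n=\sup_\pi\inf_{\hat\tau}\sup_{P\in\mathcal P}\mathbb E_P|\hat\tau-\tau^\pi|.$$
Let $\mathcal R_n^{\rm or}$ be the same quantity when $\hat\tau$ is also given the joint law of $(Z,X,T)$. This includes the oracle of Bennett and Kallus.

For lower bounds only, we must exclude proxies that are much more precise than $\sigma$ suggests.

**Assumption 5 (Limited precision).** $X$ has a positive conditional density $f(x\mid z)$ that is twice differentiable in $z$, with $\nabla_z^2\log f(x\mid z)\succeq-K\sigma^{-2}I$. Also, $V$ is binary and $1/K\le v\le1-1/K$.

**Lemma 1.** After a reparametrization of $Z$, every item response model satisfies Assumptions 2 and 5 with $\sigma=q^{-1/2}$, $V=X_1$, and a constant depending only on $K$ and $\alpha$. The reparametrization preserves Assumptions 1, 3 and 4 up to such a constant.

In all lower bounds we fix an *arbitrary* law $Q$ of $(Z,X)$ satisfying Assumptions 2 and 5 with some constant $K_0$, and take $K$ large enough in terms of $K_0,p,\alpha,L$. The target policy always treats, and we write $\tau$ for its value. Throughout, $c,C>0$ and $O(\cdot)$ depend only on $K_0,K,p,\alpha,L,D$ and the outcome levels. All proofs are in Appendix A.

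### 2.3 Related Work

Nonparametric identification with proxies generally uses a proxy that does not influence treatment. This is so for effect restoration (Kuroki and Pearl, 2014), proximal inference (Miao et al., 2018), triple proxies (Deaner, 2023), a single proxy with known mechanism (Vollmer et al., 2026) and proximal balancing (Jung, 2026). Work with many proxies recovers the confounder from a factor structure and then adjusts for it (Kallus et al., 2018; Feng, 2020; Zhang, 2026). Expansions in small measurement error appear in Battistin and Chesher (2014) and Evdokimov and Zeleneev (2024). Our logging policy can vary arbitrarily at the scale of the noise, so it admits no such expansion.

Several of our ingredients have precedents. Eckles et al. (2020) use measurement noise as randomization when treatment is a known function of a proxy with known noise law. Tien (2023) uses proxies, which may affect treatment, to repair a confounded instrument under a separable outcome or a monotone first stage. Our $R$ plays that role. Yao and Yin (2026) combine an instrument with proxies to pass from local to population effects. Transferring outcomes between arms underlies rank similarity (Chernozhukov and Hansen, 2005) and its linear relaxation (Han and Xu, 2023). We do not assume an exact relation between the arms. Regularity provides a local approximate one, and we show that its error is of the unavoidable order.

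Our objective follows optimal balancing and its duality with ridge regression (Kallus, 2020). As in Bennett et al. (2023), the functional is well determined although the nuisance is poorly determined. To our knowledge, the rates above and their dependence on $L$ are new.

## 3 Weight-Balancing Objectives

### 3.1 Infeasibility of Outcome-Free Weighting

Balancing weights are ordinarily computed from proxies and treatments alone. Without the oracle, such weights cannot remove even the first-order confounding.

**Theorem 1.** Let $\hat\tau=n^{-1}\sum_iW_iY_i$, where the $W_i$ are integrable functions of $(X_{1:n},T_{1:n})$ and may depend on $Q$. For every $n$, some $P\in\mathcal P$ with $(Z,X)\sim Q$ has $|\mathbb E_P\hat\tau-\tau|\ge c\sigma$.

### 3.2 Cross-Arm Balance Objective

We estimate $\tau_1=\mathbb E[\pi_1(X)Y(1)]$ and abbreviate $\pi=\pi_1(X)$ and $\mu=\mu_1$. The other arm is handled by replacing $(T,V)$ with $(1-T,1-V)$.

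To motivate the objective, suppose for a moment that $\mu=\theta_R^\top\gamma=\theta_\Phi^\top a_0$ exactly. Then any bounded weight $W=\pi+A(S,V)$ satisfies
$$\mathbb E[WTY]-\tau_1=\mathbb E[A\mu(Z)]-\mathbb E[W(1-T)\mu(Z)]=\theta_R^\top\mathbb E[AR]-\theta_\Phi^\top\mathbb E[W(1-T)\Phi].$$
Both expectations on the right are observable. The first vanishes when the correction $A$ is orthogonal to $R$. The second vanishes when the signed weights cancel the outcome distribution of the *untreated*. Regularity makes the two representations of $\mu$ valid up to $O(b^k)$ on regions of diameter $b$, so we balance locally.

Splitting the data affects only constants, so we write $n$ for the size of each part. Let $m(u)$ list the monomials of degree less than $k$, and put $\omega(u)=(6-|u|)_+$ and $\psi=\omega m$. Semicolons denote stacking, and $\mathbb E_n$ averages over the main sample.

**Algorithm 1 (Cross-arm balancing with bandwidth $b$).**

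1. **Choose anchors.** Take a maximal $b$-separated subset of $[0,1]^p$. Keep a point if a fraction at least $c_0b^p$ of a pilot sample has $S$ within $3b$ of it. Call the retained points $s_j$, and return zero if there are none. Let $I_j$ indicate that $s_j$ is the anchor nearest to $S$, with ties broken by index.
2. **Form moments.** Set $\Psi_j=(1;V)\otimes\psi((S-s_j)/b)$, $U=(R;(1-T)\Phi)$ and $U_0=(0;(1-T)\Phi)$. Compute
$$\hat M_j=b^{-p}\mathbb E_n[\Psi_jU^\top],\qquad\hat\ell_j=b^{-p}\mathbb E_n[I_j\pi U_0],\qquad\hat y_j=b^{-p}\mathbb E_n[\Psi_jTY].$$
3. **Balance.** Let $\hat w_j$ minimize $|\hat M_j^\top w+\hat\ell_j|^2+b^{2k}|w|^2$.
4. **Evaluate.** With $W=\pi+\sum_j\hat w_j^\top\Psi_j$, return $\hat\tau_1=\mathbb E_n[WTY]$, clipped to $[0,1]$.

The constant $c_0$ is fixed in Appendix A.3. Each quadratic program has only $2d_k$ variables. We let $\hat\tau^\pi$ be the sum of the estimates for the two arms.

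### 3.3 Convergence of the Balanced Estimator

In the next three lemmas, Assumptions 1–4 hold and $C_0\sigma\le b\le b_0$, for a large constant $C_0$ and a small constant $b_0$. Call the anchors *good* if each is within $4b$ of $\mathcal Z$ and every point of $\mathcal Z$ is within $b$ of one.

**Lemma 2.** The anchors are good with probability at least $1-Cb^{-p}\exp(-cnb^p)$.

Fix good anchors, and let $M_j,\ell_j,y_j$ be the population moments. The key fact is that bounded balancing weights exist, even though the singular values of $M_j$ can be as small as $b^{k-1}$.

**Lemma 3.** For each anchor, $\underline s(M_j)\ge cb^{k-1}$. The minimum-norm solution $\theta_j$ of $M_j\theta=y_j$ satisfies $|\theta_j|\le C$ and
$$-\ell_j^\top\theta_j=b^{-p}\mathbb E[I_j\pi(1-T)\mu(Z)]+O(b^k).$$
Moreover, there is $w_j$ with $|w_j|\le C$ and $|M_j^\top w_j+\ell_j|\le Cb^k$.

Next let $\Delta_j=|\hat M_j-M_j|+|\hat\ell_j-\ell_j|+|\hat y_j-y_j|$, and let $\hat\theta_j$ minimize $|\hat M_j\theta-\hat y_j|^2+b^{2k}|\theta|^2$.

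**Lemma 4.** There is a constant $c_1>0$ such that, whenever $\Delta_j\le c_1b^{k-1}$,
$$|\hat M_j\hat\theta_j-\hat y_j|\le Cb^k,\qquad|\hat\theta_j-\theta_j|+|\hat w_j-w_j|\le C(b+\Delta_j/b^{k-1}).$$

These lemmas give our upper bound, which also covers continuous outcomes.

**Theorem 2.** Under Assumptions 1–4, take $b=\max\{C_0\sigma,n^{-1/(2k+p-1)}\}$. Then for every policy $\pi$,
$$\mathbb E|\hat\tau^\pi-\tau^\pi|\le C\big(\sigma^k+n^{-k/(2k+p-1)}\big).$$
For $p=1$ the bound is $C(\sigma^k+n^{-1/2})$.

Confidence intervals follow from the usual sample splitting (Chernozhukov et al., 2018), applied to the score
$$\Gamma(w,\theta)=\pi TY+\sum_j\big[w_j^\top\Psi_j(TY-U^\top\theta_j)-I_j\pi U_0^\top\theta_j\big].$$
Compute the anchors, $\hat\theta$ and $\hat w$ on three independent samples. On a fourth, let $\tilde\tau$ and $\hat\Sigma$ be the sample mean and variance of the sum of the two arms' scores $\Gamma(\hat w,\hat\theta)$.

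**Theorem 3.** Consider a sequence of models satisfying Assumptions 1–4 with $p=1$ and $\sqrt n\,\sigma^k\to0$. Take $b=\max\{C_0\sigma,n^{-1/(2k)}/\log n\}$. If $1/\hat\Sigma=O_p(1)$, then $\sqrt{n/\hat\Sigma}\,(\tilde\tau-\tau^\pi)$ converges in law to $N(0,1)$.

## 4 Minimax Optimality

### 4.1 Limits of Identification

Call two models *equivalent* if both have $(Z,X)\sim Q$ and they give exactly the same law of $(X,T,Y)$. No amount of data separates them, even when $Q$ is known.

**Theorem 4.**

(a) There are equivalent models in $\mathcal P$ whose values differ by at least $c\sigma^\kappa$. Their logging policies are bounded away from 0 and 1.

(b) There are equivalent models in $\mathcal P$ with the same law of $(Z,X,T)$ whose values differ by at least $c\sigma^\alpha$.

(c) If Assumption 3 is replaced by $1/4\le e\le3/4$, there are equivalent models whose values differ by at least $c\sigma$.

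Part (a) holds however large $\alpha$ is, so smoothness cannot compensate for a coarse outcome. Part (c) shows that relevance cannot be dropped. Part (b) shows that even the oracle does not give point identification. In particular, the consistency theorem of Bennett and Kallus does not extend to all logging policies that use both $X$ and $Z$. The proof of their Lemma 2 treats the propensity as a function of $z$ alone.

### 4.2 The Value of the Oracle

We can now state the main result.

**Theorem 5.** With $K$ as in Section 2.2 and $k=\min(\alpha,\kappa)$,
$$c(n^{-1/2}+\sigma^k)\le\mathcal R_n\le C\big(n^{-k/(2k+p-1)}+\sigma^k\big).$$
The same bounds hold for $\mathcal R_n^{\rm or}$ with $\alpha$ in place of $k$. In every dimension, the largest identified set therefore has diameter of order $\sigma^{\min(\alpha,\kappa)}$ without the oracle and $\sigma^\alpha$ with it.

Over item response models satisfying Assumptions 1, 3 and 4, with $V=X_1$, an $L$-level outcome, $k=\min(\alpha,L)$ and $K$ large enough, the minimax risks are
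$$\mathcal R_n\asymp n^{-1/2}+q^{-\min(\alpha,L)/2},\qquad\mathcal R_n^{\rm or}\asymp n^{-1/2}+q^{-\alpha/2},$$
uniformly in $n$ and $q\ge2\alpha$.

## 5 Conclusion

When a proxy moves treatment, the outcomes of one arm can do the work of a latent model for the other. For a scalar confounder, each additional outcome level improves the error by a factor $q^{-1/2}$ until the oracle rate is reached.

Some questions remain open. For $p\ge2$, our risk bounds match when $n\ge\sigma^{-(2k+p-1)}$, and we do not claim optimality for smaller samples. The tuning constants depend on $K$, and we have not studied adaptation. Our constants also grow with $k$, so the practical benefit of high orders needs empirical study.

## References

- Battistin, E. and Chesher, A. (2014). Treatment effect estimation with covariate measurement error. *Journal of Econometrics*.
- Bennett, A. and Kallus, N. (2019). Policy evaluation with latent confounders via optimal balance. *NeurIPS*.
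- Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V. and Uehara, M. (2023). Inference on strongly identified functionals of weakly identified functions. *COLT*.
- Chernozhukov, V. and Hansen, C. (2005). An IV model of quantile treatment effects. *Econometrica*.
- Chernozhukov, V. et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*.
- Deaner, B. (2023). Controlling for latent confounding with triple proxies. arXiv:2204.13815.
- Eckles, D., Ignatiadis, N., Wager, S. and Wu, H. (2020). Noise-induced randomization in regression discontinuity designs. arXiv:2004.09458.
- Evdokimov, K. and Zeleneev, A. (2024). Nonparametric identification and estimation with non-classical errors-in-variables. arXiv:2403.11309.
- Feng, Y. (2020). Causal inference in possibly nonlinear factor models. arXiv:2008.13651.
- Han, S. and Xu, H. (2023). On quantile treatment effects, rank similarity, and variation of instrumental variables. Preprint.
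- Jung, Y. (2026). Proximal balancing for causal effect estimation under unmeasured confounding. arXiv:2609.40051.
- Kallus, N. (2020). Generalized optimal matching methods for causal inference. *JMLR*.
- Kallus, N., Mao, X. and Udell, M. (2018). Causal inference with noisy and missing covariates via matrix factorization. *NeurIPS*.
- Kuroki, M. and Pearl, J. (2014). Measurement bias and effect restoration in causal inference. *Biometrika*.
- Miao, W., Geng, Z. and Tchetgen Tchetgen, E. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*.
- Tien, C. (2023). Relaxing instrument exogeneity with common confounders. arXiv:2301.02052.
- Vollmer, S., Pfister, N. and Weichwald, S. (2026). Identifying causal effects using a single proxy variable. arXiv:2604.09135.
- Yao, Z. and Yin, G. (2026). Bridging local and population causal effects: a proximal instrumental variable approach. arXiv:2609.22383.
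- Zhang, W. (2026). Causal inference under dynamic selection and latent heterogeneity. arXiv:2609.17170.

## A Omitted Proofs

### A.1 Proof of Lemma 1

Let $S$ be the average of $X_{\alpha+1},\dots,X_q$, and replace $Z$ by $\mathbb E[S\mid Z]$. This map has bounded derivatives and slope at least $1/K$. It preserves conditional independences and, up to constants, density and derivative bounds. It multiplies each $J_F$ by a triangular matrix with bounded inverse, so it also preserves regularity. Hoeffding's inequality gives Assumption 2(1), and 2(2) is immediate.

Let $R$ list the products $\prod_{j\in A}X_j$ over all $A\subseteq\{2,\dots,\alpha\}$, including the empty product. It is independent of $(S,V)$ given $Z$. For fixed $z_0$ and $0\le i<\alpha$, the function $\prod_{j=2}^{i+1}(r_j-r_j(z_0))$ is a combination of coordinates of $\gamma$ with bounded coefficients. It vanishes to order $i$ at $z_0$, with $i$th Taylor coefficient at least $c$. Hence $J_\gamma(z_0)B$ is triangular with bounded entries and diagonal at least $c$, for some bounded $B$. This gives $\underline s(J_\gamma(z_0))\ge c$.

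Finally, the log-likelihood is a sum of $q$ terms with bounded second derivatives, which gives Assumption 5. ∎

### A.2 Proof of Theorem 1

We first set up a construction used in all the lower bounds. The convex set $\mathcal Z\subseteq[0,1]^p$ has volume at least $1/K_0$, so it contains a ball of radius $c$. Let $g\ge0$ be a $C^\infty$ bump supported in the concentric ball of half that radius, with $\mathbb Eg(Z)\ge c$ and derivatives up to order $\alpha$ bounded by $C$. Put $h=\epsilon_0\sigma$, where the constant $\epsilon_0\le1$ is small enough that $\operatorname{supp}g+[-h,h]^p\subseteq\mathcal Z$.

The following lemma says that a bounded change in the logging policy can imitate a derivative.

**Lemma 5.** For $1\le i\le\kappa$, there is a measurable $\delta_i$ with $|\delta_i|\le C$ such that every polynomial $F$ of degree at most $\kappa$ satisfies
$$\mathbb E[\delta_i(X,Z)F(Z)\mid X]=h^i\,\mathbb E[g(Z)\partial_1^iF(Z)\mid X].$$

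*Proof.* By finite-dimensional Riesz representation, there is a polynomial $H$ with $\int_{[0,1]^p}HF=\partial_1^iF(0)$ for all such $F$. Extend $H$ by zero outside the cube.

Let $\zeta=\zeta(x,z)\in\{\pm1\}^p$ be the signs of the coordinates of $\nabla_z\log f(x\mid z)$. Write $\circ$ for the coordinatewise product and $f(z,x)$ for the joint density. For $u\in[0,1]^p$, the step $h\zeta\circ u$ has nonnegative inner product with that gradient. By Assumption 5, it lowers the log-likelihood by at most $K_0p\epsilon_0^2/2$. Therefore
$$f(z,x)\le Cf(z+h\zeta\circ u,x)\qquad\text{for }z\in\operatorname{supp}g.$$
Define
$$\delta_i(x,z')=\frac1{f(z',x)}\int g(z)f(z,x)\,\zeta_1^i\,h^{-p}H\!\left(\frac{\zeta\circ(z'-z)}h\right)dz.$$
The integrand is supported on a set of volume at most $(2h)^p$, on which $f(z,x)\le Cf(z',x)$. Thus $|\delta_i|\le C$. The stated identity follows from Fubini's theorem and
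$$\zeta_1^i\int H(u)F(z+h\zeta\circ u)\,du=h^i\partial_1^iF(z).\qquad∎$$

**Base model.** Choose monomials $m_1=1,m_2,\dots,m_L$, consisting of all those of degree less than $\kappa$ and $L-d_\kappa$ of degree $\kappa$ other than $z_1^\kappa$. This is possible because $L<d_{\kappa+1}$. Define a probability vector $\bar a(z)$ whose $l$th coordinate is $(1+m_l(z))/(4L)$ for $l\ge2$. All its coordinates are at least $1/(4L)$, and they span the same space as the chosen monomials. Hence $\bar a$ is $k$-regular and $\partial_1^\kappa\bar a=0$.

Let $\iota=(-1,0,\dots,0,1)^\top$ and $\eta(X)=\eta_0+V/2$, where $\eta_0\in(0,1/4]$ is a constant fixed in A.8. We specify a model by a triple $(e,a_0,a_1)$, drawing $Y(t)$ from $a_t(Z)$ independently of $(X,T)$. Below, $\epsilon$ is a small constant.

Perturbing $\bar a$ by $\epsilon$ times a function with bounded derivatives and coordinates summing to zero preserves Assumption 4. Any $e=\eta(1+\epsilon\delta)$ with $|\delta|\le C$ is bounded away from 0 and 1, and satisfies
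$$\operatorname{Cov}(V,T\mid Z)\ge\tfrac12v(1-v)-C\epsilon\ge1/K.$$
All models of this form therefore belong to $\mathcal P$.

**Proof of the theorem.** Consider models with $P(T=1\mid X)=\eta(X)$. They share the law of $(X,T)$, and hence the function $w(x,t)=n^{-1}\sum_i\mathbb E[W_i\mid X_i=x,T_i=t]$. Independence across units gives $\mathbb E\hat\tau=\mathbb E[w(X,T)Y]$.

Take $e^0=\eta$ and $e^1=\eta\,(1+\epsilon\operatorname{sign}(w(X,1))\delta_1)$. Both qualify, by Lemma 5 with $F=1$. Passing from $(e,\bar a,\bar a)$ to $(e,\bar a,\bar a+\epsilon F\iota)$ changes the bias by $\epsilon(y_L-y_1)B(e,F)$, where
$$B(e,F)=\mathbb E[(w(X,1)e(X,Z)-1)F(Z)].$$
Put $A=\mathbb E[|w(X,1)|\eta(X)g(Z)]$. Then
$$|B(e^0,g)|\ge\mathbb Eg-A,\qquad B(e^1,z_1)-B(e^0,z_1)=\epsilon hA.$$
Whether $A$ is below or above $\mathbb Eg/2$, one of these three values of $B$ has magnitude at least $c\sigma$. One of the two corresponding models then has bias of magnitude at least $c\sigma$. ∎

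### A.3 Proof of Lemma 2

We record two facts that are also used in A.4. First, fix $z\in\mathbb R^p$ and put $u=(Z-z)/b$, $\xi=|S-Z|/b$ and $\mathcal N=\{|u|\le2\xi+10\}$. Then
$$\mathbb E[1_{\mathcal N}(1+|u|)^k\xi^i]\le Cb^p(\sigma/b)^i,\qquad i=0,1.\tag{1}$$
Indeed, $1_{\mathcal N}\le\{(11+2\xi)/(1+|u|)\}^{k+p+1}$. Assumption 2(1) and Hölder's inequality give $\mathbb E[(11+2\xi)^{k+p+1}\xi^i\mid Z]\le C(\sigma/b)^i$, and the density bound gives $\mathbb E(1+|u|)^{-p-1}\le Cb^p$.

Second, $\mathcal Z$ contains a ball of radius $c$. Shrinking $\mathcal Z$ toward $z\in\mathcal Z$ by the factor $b/\sqrt p$ shows that
$$\mathcal Z\cap\{z':|z'-z|\le b\}\text{ contains a ball of radius }cb.\tag{2}$$

Now let $s$ be a grid point. If it is within $b$ of $\mathcal Z$, then (2) and Markov's inequality give $P(|S-s|\le3b)\ge2c_0b^p$ whenever $C_0\ge2K$. This defines $c_0=c_0(K,p)>0$.

If $s$ is farther than $4b$ from $\mathcal Z$, then $|S-s|\le3b$ forces $\xi\ge1$ and $|Z-s|/b\le\xi+3$. By (1), this event has probability at most $Cb^p/C_0$, which is at most $c_0b^p/2$ for large $C_0$.

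Every point of $\mathcal Z$ is within $b$ of the grid. Chernoff's inequality and a union bound over the at most $Cb^{-p}$ grid points finish the proof. ∎

### A.4 Proof of Lemma 3

Drop the index $j$. Choose $z\in\mathcal Z$ within $4b$ of the anchor $s$, and use the notation of (1). Both $\Psi$ and $\psi((Z-s)/b)$ vanish outside $\mathcal N$. So does $I$: some anchor is within $b$ of $Z$, so $I=1$ implies $|S-s|\le|S-Z|+b$. Define
$$G=b^{-p}\,\mathbb E\big[\Psi\,(m(u);(1-T)m(u))^\top\big].$$
By (1), $|G|\le C$.

*Step 1: $G$ has a bounded inverse.* Since $\psi$ is Lipschitz, (1) shows that replacing $S$ by $Z$ in $\Psi$ changes $G$ by $O(\sigma/b)$. Also $m((Z-s)/b)=Bm(u)$, where $B$ and $B^{-1}$ are bounded. After this replacement, multiply both block rows by $B^{-1}$ and subtract $v(z)$ times the first from the second. With
$$\mathcal H[A]=b^{-p}\,\mathbb E[A\,\omega((Z-s)/b)\,m(u)m(u)^\top],$$
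the result is
$$\begin{pmatrix}\mathcal H[1]&\mathcal H[1-T]\\ \mathcal H[V-v(z)]&\mathcal H[(V-v(z))(1-T)]\end{pmatrix}=\begin{pmatrix}\mathcal H[1]&\mathcal H[1-T]\\0&-\mathcal H[\operatorname{Cov}(V,T\mid Z)]\end{pmatrix}+O(b),$$
because $v$ is Lipschitz.

We have $\omega((Z-s)/b)\ge1$ when $|u|\le1$. By (2), the density lower bound and equivalence of norms on polynomials, $\mathcal H[1]\succeq cI$. By Assumption 3, $\mathcal H[\operatorname{Cov}(V,T\mid Z)]\succeq\mathcal H[1]/K$. The block triangular matrix thus has a bounded inverse. So does $G$, once $C_0$ is large and $b_0$ is small.

*Step 2: Factorization.* Let $\Lambda=\operatorname{diag}(b^{|\beta|})_{|\beta|<k}$. Evaluate $J_\gamma,J_{a_0},J_\mu$ at $z$, keeping the rows with $|\beta|<k$. For $F\in\{\gamma,a_0,\mu\}$, Taylor's theorem gives
$$F(Z)^\top=m(u)^\top\Lambda J_F+O(b^k|u|^k).$$
In the population moments we may replace $R$ by $\gamma(Z)$, $(1-T)\Phi$ by $(1-T)a_0(Z)$, and $TY$ by $T\mu(Z)$. These replacements use Assumptions 2(3), 4 and 1, respectively.

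Put $N=\operatorname{diag}(\Lambda J_\gamma,\Lambda J_{a_0})$ and $\rho=b^{-p}\mathbb E[I\pi(1-T)m(u)]$. By (1), $|\rho|\le C$ and, up to errors $O(b^k)$,
$$M=GN,\qquad y=G(\Lambda J_\mu;-\Lambda J_\mu),\qquad\ell=N^\top(0;\rho).\tag{3}$$

*Step 3: Conclusions.* Regularity gives $\underline s(N)\ge b^{k-1}/K$. Hence $\underline s(M)\ge cb^{k-1}$ for small $b_0$. The vector $w=-G^{-\top}(0;\rho)$ is bounded, and (3) gives $M^\top w+\ell=O(b^k)$.

Let $\theta^\circ=(J_\gamma^+J_\mu;-J_{a_0}^+J_\mu)$, where $+$ denotes the pseudoinverse. This vector is bounded, and (3) gives $M\theta^\circ=y+O(b^k)$. Therefore $|\theta|=|M^+y|\le|\theta^\circ|+O(b)$, and
$$\ell^\top(\theta-\theta^\circ)=-w^\top M(\theta-\theta^\circ)+O(b^k)=O(b^k).$$
Finally, (3) and Taylor's theorem give
$$-\ell^\top\theta^\circ=\rho^\top\Lambda J_\mu+O(b^k)=b^{-p}\mathbb E[I\pi(1-T)\mu(Z)]+O(b^k).\qquad∎$$

### A.5 Proof of Lemma 4

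Drop $j$. For small $c_1$ we have $\underline s(\hat M)\ge cb^{k-1}$. Write $\theta=M^\top x$, where $|x|\le Cb^{1-k}$, and put $\tilde\theta=\hat M^+\hat y$. Let $\Pi$ be the projection onto the kernel of $\hat M$. Since $\Pi\hat M^\top=0$,
$$\tilde\theta-\theta=\hat M^+(\hat y-\hat M\theta)-\Pi(M-\hat M)^\top x=O(\Delta/b^{k-1}).$$
In particular, $\tilde\theta$ is bounded. Comparing the ridge objective at $\hat\theta$ and $\tilde\theta$ gives $|\hat M\hat\theta-\hat y|\le b^k|\tilde\theta|$. Both vectors lie in the row space of $\hat M$, so $|\hat\theta-\tilde\theta|\le Cb$.

Similarly, comparing the balance objective at $\hat w$ and $w$ gives $|\hat M^\top\hat w+\hat\ell|\le C(\Delta+b^k)$. The same bound holds at $w$. Subtracting and dividing by $\underline s(\hat M)$ bounds $|\hat w-w|$. ∎

### A.6 Proof of Theorem 2

If $b>b_0$, the claim follows from clipping. Otherwise, condition on good anchors. Each sample moment averages iid terms whose magnitude and variance are at most $Cb^{-p}$, by (1). Thus $\mathbb E\Delta_j^2\le C/(nb^p)$, and Bernstein's inequality gives
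$$P(\Delta_j>t)\le C\exp(-cnb^pt^2),\qquad0<t\le1.\tag{4}$$
Our bandwidth satisfies $nb^{2k+p-1}\ge1$. By Lemma 2 and (4), the anchors are good and Lemma 4 applies to all of them, except with probability $Cb^{-p}e^{-c/b}\le Cb^k$. By clipping, the exceptional event contributes at most $Cb^k$ to the risk.

Off that event, the closed forms of the two ridge solutions give $\hat w_j^\top\hat y_j=-\hat\ell_j^\top\hat\theta_j$. Dropping $j$, we have the identity
$$-\hat\ell^\top\hat\theta=\big[w^\top(\hat y-\hat M\theta)-\hat\ell^\top\theta\big]+w^\top(\hat M\hat\theta-\hat y)-(\hat M^\top w+\hat\ell)^\top(\hat\theta-\theta).$$
By Lemmas 3 and 4, the last two terms are $O(b^k+\Delta^2/b^{k-1})$. Multiplying by $b^p$ and summing over the anchors gives
$$\mathbb E_n[WTY]=\mathbb E_n\Gamma(w,\theta)+O\Big(b^k+b^{p-k+1}\sum_j\Delta_j^2\Big).$$
The remainder has expectation at most $C(b^k+1/(nb^{p+k-1}))\le Cb^k$.

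At most $C$ of the $\Psi_j$ are nonzero at any point, so $|\Gamma(w,\theta)|\le C$. By Lemma 3 and $\sum_jI_j=1$,
$$\mathbb E\Gamma(w,\theta)=\mathbb E[\pi TY]+\mathbb E[\pi(1-T)\mu(Z)]+O(b^k)=\tau_1+O(b^k).\tag{5}$$
Hence $\mathbb E|\hat\tau_1-\tau_1|\le C(n^{-1/2}+b^k)\le Cb^k$. The other arm is symmetric. ∎

### A.7 Proof of Theorem 3

We have $b^k=o(n^{-1/2})$ and $nb^{2k-1}\ge n^{1/(2k)}/(\log n)^{2k-1}$. By Lemma 2, (4) and Lemma 4, the anchors are good with probability tending to one, and
$$\varepsilon_n:=\max_j\big(|\hat w_j-w_j|+|\hat\theta_j-\theta_j|\big)=O_p(n^{-c}).$$

Condition on the first three samples. By (5), $y_j=M_j\theta_j$ and Lemma 3, the mean of $\Gamma(\hat w,\hat\theta)$ is
$$\tau_1-b\sum_j(\hat w_j-w_j)^\top M_j(\hat\theta_j-\theta_j)+O_p(b^k).$$
In terms of the moments of the sample that produced $\hat\theta$, Lemma 4 gives
$$M_j(\hat\theta_j-\theta_j)=(\hat y_j-\hat M_j\theta_j)+O(b^k+\Delta_j^2/b^{k-1}).$$
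Given the anchors and $\hat w$, the first term contributes an average of $n$ independent centered variables bounded by $C\max_j|\hat w_j-w_j|$. This is $o_p(n^{-1/2})$. The remainder contributes $\varepsilon_nO_p(b^k+1/(nb^k))$. This is also $o_p(n^{-1/2})$, since $1/(nb^k)\le n^{-1/2}(\log n)^k$.

With probability tending to one, $\tilde\tau$ is therefore conditionally an average of uniformly bounded iid variables with mean $\tau^\pi+o_p(n^{-1/2})$. Their variance is $\hat\Sigma+o_p(1)$. The Berry–Esseen theorem completes the proof. ∎

### A.8 Proof of Theorem 4

We use the construction of A.2. Given $X$, the observed law of a model $(e,a_0,a_1)$ consists of the two vectors $\mathbb E[(1-e)a_0\mid X]$ and $\mathbb E[ea_1\mid X]$.

**(a)** Put $a=\bar a+\epsilon z_1^\kappa\iota$ and compare
$$\big(\eta(1+\epsilon\delta_\kappa),\ \bar a,\ a\big)\qquad\text{with}\qquad\big(\eta,\ \bar a,\ a+\epsilon^2\kappa!\,h^\kappa g\,\iota\big).$$
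Since $\partial_1^\kappa\bar a=0$, Lemma 5 gives
$$\mathbb E[\delta_\kappa\bar a\mid X]=0,\qquad\mathbb E[\delta_\kappa a\mid X]=\epsilon\,\kappa!\,h^\kappa\,\mathbb E[g\mid X]\,\iota.$$
Both observed vectors therefore agree. The values differ by $\epsilon^2\kappa!\,h^\kappa(y_L-y_1)\mathbb Eg\ge c\sigma^\kappa$.

**(b)** Pack $\mathcal Z$ with disjoint pairs of adjacent cubes of side $h$, of total volume at least $c$. This is possible for small $\epsilon_0$. Call the members of a pair left and right, and let $z\mapsto z^*$ exchange them by translation.

Let $\lambda=1/(2K_0^2)$. On each left cube, let $\chi$ be $h^\alpha$ times a rescaled copy of a fixed nonzero, nonnegative $C^\infty$ bump supported inside the unit cube. On right cubes set $\chi(z)=-\lambda\chi(z^*)$, and elsewhere set $\chi=0$. The derivatives of $\chi$ up to order $\alpha$ are bounded, and
$$\mathbb E\chi(Z)\ge(K_0^{-1}-\lambda K_0)\int_{\rm left}\chi\ge c\sigma^\alpha.$$

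On the cubes, define the Metropolis ratio $r(x,z)=\min\{1,f(z^*,x)/f(z,x)\}$. Let $e=\eta\varrho$, where $\varrho=\lambda r$ on left cubes, $\varrho=r$ on right cubes and $\varrho=1$ elsewhere. The product $r(x,z)f(z,x)$ is invariant under $z\mapsto z^*$. The contributions of paired cubes thus cancel, and $\mathbb E[e\chi\mid X]=0$.

It follows that $(e,\bar a,\bar a)$ and $(e,\bar a,\bar a+\epsilon\chi\iota)$ are equivalent. They share the law of $(Z,X,T)$, and their values differ by at least $c\sigma^\alpha$.

It remains to check Assumption 3. By Assumption 5,
$$\sqrt{f(x\mid z)f(x\mid z^*)}\ge\exp(-K_0\epsilon_0^2/8)\,f\big(x\mid\tfrac{z+z^*}2\big).$$
Integrating bounds the Hellinger affinity from below. The total variation distance between $f(\cdot\mid z)$ and $f(\cdot\mid z^*)$ is therefore at most $\sqrt{K_0}\,\epsilon_0/2$, which is at most $1/(2K_0)$ for small $\epsilon_0$. Hence
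$$\mathbb E[Vr\mid Z=z]\ge K_0^{-2}\int V\min\{f(x\mid z),f(x\mid z^*)\}\ge1/(2K_0^3).$$
So $\mathbb E[V\varrho\mid Z]\ge\lambda/(2K_0^3)$ everywhere. Since $V$ is binary,
$$\operatorname{Cov}(V,T\mid Z)\ge\tfrac12(1-v)\,\mathbb E[V\varrho\mid Z]-\eta_0\ge\lambda/(4K_0^4)-\eta_0.$$
Taking $\eta_0=\lambda/(8K_0^4)$ and $K$ large gives Assumption 3.

**(c)** If $\kappa=1$, repeat (a) with $\eta=1/2$. If $\kappa\ge2$, compare
$$\big(\tfrac12(1+\epsilon\delta_1),\ \bar a,\ \bar a\big)\qquad\text{with}\qquad\big(\tfrac12,\ \bar a-\epsilon hg\,\partial_1\bar a,\ \bar a+\epsilon hg\,\partial_1\bar a\big).$$
These models are equivalent by Lemma 5. Their values differ by
$$\frac{\epsilon h}{4L}\sum_{l\ge2}(y_l-y_1)\,\mathbb E[g\,\partial_1m_l].$$
Every term is nonnegative and one of the monomials is $z_1$, so the difference is at least $c\sigma$. ∎

### A.9 Proof of Theorem 5

Theorem 2 bounds $\mathcal R_n$ from above. Given the oracle, take $\Phi=\mathbb E[m(Z)\mid X,T]$, where $m$ lists the monomials of degree less than $\alpha$. Assumption 4 then holds at order $\alpha$ with $a_0=a_1=m$, because $J_m$ is unit triangular with bounded entries. Theorem 2 now bounds $\mathcal R_n^{\rm or}$.

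On two equivalent models, any estimator has maximum risk at least half the difference of their values. Theorem 4(a) and (b) thus give $\mathcal R_n\ge c\sigma^{\min(\alpha,\kappa)}$, and (b) gives $\mathcal R_n^{\rm or}\ge c\sigma^\alpha$. These pairs also bound the largest identified set from below. Letting $n\to\infty$ in the upper bounds shows that no identified set is of larger order.

Next compare $(\eta,\bar a,\bar a)$ with $(\eta,\bar a,\bar a+\epsilon n^{-1/2}\iota)$. These models share the law of $(Z,X,T)$, and their values differ by $cn^{-1/2}$. Their $n$-sample Kullback–Leibler divergence is at most $C\epsilon^2$. Pinsker's inequality and Le Cam's two-point argument give the lower bound $cn^{-1/2}$ for both risks.

For item response models, Lemma 1 gives the upper bounds with $p=1$, $\kappa=L$ and $\sigma=q^{-1/2}$. For the lower bounds, take $Z$ uniform and $r_j(z)=1/4+z/2$. The reparametrization in Lemma 1 is then affine. Our constructions change only the logging policy and the outcome laws, so they remain item response models and satisfy Assumptions 1, 3 and 4 for large $K$. ∎
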